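\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{exmpl}{Example}

\newcommand{\G}{\mathbb G}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\F}{\mathcal F}
\newcommand{\En}{\mathcal E}
\newcommand{\Ra}{\mathcal R}
\newcommand{\E}{\operatorname{E}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}

\title{The chordal product energy of complex planes\\ and the quaternionic Hopf fibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
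The chordal product of two planes in $\C^T$ is the product of the squared sines of their principal angles. We ask whether the codes that minimize the associated energy are uniformly distributed in the Grassmannian. For even $T\geq4$ and the logarithmic energy they are not: every sufficiently large optimal code lies \emph{exactly} in a quaternionic Hopf fibration, a submanifold of half the dimension. The same holds for all exponents $-1/2<N<1$, with $N<1/2$ if $T=4$. For even $T$ we also find all minimizing probability measures when $-1/2<N<1$, and we show that sharp configurations of quaternionic lines minimize the high--SNR union bound for two transmit antennas and one receive antenna.
\end{abstract}

\section{Introduction and statement of the main results}

Fix an integer $T\geq4$ and let $\G=\mathbb Gr(2,\C^T)$ be the Grassmannian of two--dimensional complex subspaces, or \emph{planes}, of $\C^T$. A \emph{code} is a finite list of planes. Let $A=[\mathbf A]$ and $B=[\mathbf B]$ be represented by $T\times2$ matrices with orthonormal columns, and let $\theta_1,\theta_2$ be their principal angles. Following \cite{ABC}, their \emph{chordal product} is
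\[
\Pi(A,B)=\det(I_2-\mathbf A^H\mathbf B\mathbf B^H\mathbf A)=\sin^2\theta_1\,\sin^2\theta_2 .
\]
For a real exponent $N$ put $\phi(t)=(t^{-N}-1)/N$, read as $-\log t$ when $N=0$, and let $k=\phi\circ\Pi$. The energies of a code and of a probability measure on $\G$ are
\[
\En_N(A_1,\ldots,A_K)=\sum_{i\neq j}k(A_i,A_j),\qquad I_N(\nu)=\iint k\,d\nu\,d\nu .
\]
The kernel $k$ is continuous with values in $[0,\infty]$, so $\En_N$ attains its minimum for each $K$. We call the minimizers \emph{optimal codes}. They minimize $\sum\Pi^{-N}$ if $N>0$, maximize $\prod\Pi$ if $N=0$, and maximize $\sum\Pi^{|N|}$ if $N<0$.

\subsection{The uniform distribution as a benchmark}

Consider a noncoherent channel with two transmit antennas, $n$ receive antennas and coherence time $T$. At high signal--to--noise ratio (SNR), the probability of confusing $A_i$ with $A_j$ is asymptotically proportional to $\Pi(A_i,A_j)^{-n}$, see \cite{MBV,CAB}. The exponent $N=n$ thus corresponds to the union bound. The exponent $N=0$ corresponds to the geometric mean of the pairwise error probabilities, whatever $n$ is.

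In \cite{ABC} the optimal energy is bounded by drawing the codewords from the uniform measure $\sigma$ on $\G$. For planes, \cite[Th.~1]{ABC} reads
\begin{equation}\label{eq:uniform}
\iint\Pi^{-N}d\sigma\,d\sigma=\frac{(T-1)(T-2)^2(T-3)}{(T-1-N)(T-2-N)^2(T-3-N)},\qquad N<T-3 .
\end{equation}
For lines in place of planes, and for logarithmic or integrable Riesz kernels, such a bound is asymptotically exact and optimal codes become uniformly distributed \cite{ADG}. The question of this paper is whether that remains true for planes and, if it does not, where the optimal codes go.

\subsection{Main results of the paper}

If $T=2m$, there are antilinear isometries $J$ of $\C^T$ with $J^2=-I$. The set $\F$ of planes invariant under one such $J$ is a \emph{Hopf fibration}. Each nonzero vector lies in exactly one plane of $\F$, and any two planes of $\F$ are \emph{isoclinic}, that is, $\theta_1=\theta_2=\theta$. The set $\F$ is a copy of the quaternionic projective space $\HH\mathbb P^{m-1}$ with chordal distance $\sin\theta$. Its real dimension is $2T-4$, half that of $\G$. We write $\mu_\F$ for its uniform probability measure. Our first result solves the continuous problem for even $T$.

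\begin{thm}\label{th:measure}
Let $T\geq4$ and $-1/2<N<1$. Every probability measure $\nu$ on $\G$ satisfies
\[
I_N(\nu)\geq V_N:=\frac1N\left(\frac{(T-1)(T-2)}{(T-1-2N)(T-2-2N)}-1\right),
\]
where $V_0=\frac2{T-1}+\frac2{T-2}$. Equality holds if and only if $T$ is even and $\nu=\mu_\F$ for a Hopf fibration $\F$.
\end{thm}

By itself, this says only that most points of a large optimal code are close to a Hopf fibration. Our main result says that all of them lie on it.

\begin{thm}\label{th:exact}
Let $T\geq4$ be even and $-1/2<N<1$. If $T=4$, assume also that $N<1/2$. There exists $K_0=K_0(T,N)$ such that every optimal code with $K\geq K_0$ elements is contained in a Hopf fibration.
\end{thm}

For large $K$, the problem on the Grassmannian is therefore the same as a classical problem on a projective space.

\begin{cor}\label{cor:riesz}
Under the hypotheses of Theorem \ref{th:exact}, and for $K\geq K_0$, the optimal codes are exactly the unitary images of the optimal $K$--point configurations of $\HH\mathbb P^{T/2-1}$ for the chordal Riesz energy of exponent $4N$ (the logarithmic energy if $N=0$). As $K\to\infty$,
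\[
V_NK^2-\min\En_N\asymp\begin{cases}K\log K,&N=0,\\ K^{1+2N/(T-2)},&N>0,\end{cases}
\]
where $\asymp$ means that the ratio stays between two positive constants.
\end{cor}

\begin{exmpl}
Take $T=4$ and $N=0$, so that $\F$ is a sphere $S^4$. The large codes that maximize the product of all their chordal products are the logarithmic Fekete points of $S^4$. The geometric mean of their chordal products tends to $e^{-5/3}\approx0.189$. By \eqref{eq:uniform} and lower semicontinuity, a uniformly distributed sequence of codes cannot exceed $e^{-7/3}\approx0.097$ in the limit.
\end{exmpl}

The last result gives explicit optimal codes, and it includes the union bound for one receive antenna. A finite subset of $\F$ is \emph{sharp} if $d$ angles occur between its distinct points and it is a $(2d-1)$--design. The design condition means that, for $n\leq2d-1$, the mean of $\cos^{2n}\theta$ over all $K^2$ ordered pairs equals its mean under $\mu_\F\otimes\mu_\F$.

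\begin{thm}\label{th:sharp}
Let $T\geq4$ be even and $-1/2<N\leq1$. Every sharp subset of a Hopf fibration is an optimal code in $\G$.
\end{thm}

\begin{exmpl}
On $\F=S^4$ one has $\sin^2\theta=(1-\langle u,u'\rangle)/2$. The $16$ vectors $(\pm1,\ldots,\pm1)/\sqrt5$ with an even number of minus signs form a sharp set. Each has chordal product $4/25$ with ten of the others and $16/25$ with five. Hence the exact minimum of $\sum_{i\neq j}\Pi^{-1}$ over $16$ planes in $\C^4$ is
\[
16\left(10\cdot\tfrac{25}4+5\cdot\tfrac{25}{16}\right)=1125 .
\]
Here the expected energy of a uniform random code is infinite, and the simplex bound argument \cite{CHS} with convexity gives only the lower bound $843.75$. Likewise, the sharp set of $165$ points in $\HH\mathbb P^4$ \cite{Hog} minimizes $\sum_{i\ne j}\Pi^{-1}$ over $165$ planes in $\C^{10}$.
\end{exmpl}

The proof of Theorem \ref{th:exact} uses compactness and gives no value for $K_0$. We do not know whether that theorem holds for $T=4$ and $1/2\leq N<1$. We do not identify the minimizers for odd $T$ in the range of Theorem \ref{th:measure}, and we do not treat subspaces of dimension three or more. Remark \ref{rmk:range} shows what changes when $N<-1/2$ or $1<N<T-3$.

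\subsection{Historical discussion}

The chordal product energy was minimized numerically in \cite{CAB} and studied theoretically in \cite{ABC}. Energies built from the chordal \emph{distance} are better understood: see \cite{BHS} for spheres, \cite{ADG} for projective spaces, and \cite{EL,BGHM} for Grassmannians. In \cite{ADG,EL} the uniform measure is the unique minimizer.

The integral operator with kernel $\Pi^{-N}$ is known as the sine transform, and Zhang \cite{Zha} computed its spectrum. For $T=4$ the eigenvalues carry the factor $(N)_{\lambda_1}(N-1)_{\lambda_2}$, with $(a)_n$ the rising factorial. One can read from this that $\sigma$ is unstable for $0<N<1$, but not what replaces it. We are not aware of earlier work that identifies the minimizers in the range of Theorem \ref{th:measure}.

Quaternions have been used for two transmit antennas since \cite{Ala}. Isoclinic codes that meet the simplex bound are well studied, see \cite{FGI} and its references, but for fixed $T$ their size is bounded. The rigidity of isoclinic families (Lemma \ref{lem:rigid}) is classical \cite{Wol,Esc}, and a different extremal property of Hopf fibrations appears in \cite{DGS}. Anisotropic kernels can have equilibrium measures of reduced dimension \cite{MRS}. Theorem \ref{th:exact} establishes such a reduction for the finite minimizers themselves.

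Several tools are borrowed. The inequality $k\geq\Ra f$ below is the Hermite--Hadamard inequality when $N=0$, and a comparison of Stolarsky means \cite{Sto} in general. The use of superharmonicity to separate optimal points goes back to \cite{Dah}. Rescaling a deviation to obtain a Jacobi field, and then removing that field, is a scheme from the theory of minimal surfaces \cite{AA}. Theorem \ref{th:sharp} transfers the linear programming bounds of Cohn and Kumar \cite{CK} to the Grassmannian.

\section{Proof of Theorem \ref{th:measure}}\label{sec:measure}

Write $y_l=\cos^2\theta_l$, let $P_A$ be the orthogonal projector onto $A$, and let $\E_{v\in A}$ denote the mean over the unit vectors of $A$. The squared modulus of one coordinate of a random unit vector of $\C^2$ is uniform on $[0,1]$. So for a function $g$ on $[0,1]$ we may define
\[
\Ra g(A,B)=\E_{v\in A}\,g(|P_Bv|^2)=\int_0^1g(ty_1+(1-t)y_2)\,dt .
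\]
On isoclinic pairs, $k$ is the following function of $y=y_1=y_2$:
\[
f(y)=\phi((1-y)^2)=\sum_{n\geq1}a_ny^n,\qquad a_n=\frac{2(2N+1)_{n-1}}{n!}.
\]
All the $a_n$ are positive because $N>-1/2$. We will also use the identity
\begin{equation}\label{eq:phi}
\phi(at)=\phi(a)+a^{-N}\phi(t).
\end{equation}

\begin{lem}\label{lem:minorant}
Let $-1/2<N\leq1$. For $A\neq B$ put $a=1-(y_1+y_2)/2$ and $u=|y_1-y_2|/(2a)\in[0,1]$. Then
\begin{equation}\label{eq:split}
k=\Ra f+a^{-2N}\sum_{j\geq1}\frac{(N+1)_{j-1}}{j!}\left(1-\frac{(N+1/2)_j}{(3/2)_j}\right)u^{2j}.
\end{equation}
In particular, $k\geq\Ra f+\frac{1-N}6(y_1-y_2)^2$ on all of $\G\times\G$.
\end{lem}

\begin{proof}
The squared sines are $a(1\pm u)$. By \eqref{eq:phi},
\begin{align*}
k&=\phi(a^2)+a^{-2N}\phi(1-u^2)=\phi(a^2)+a^{-2N}\sum_{j\geq1}\frac{(N+1)_{j-1}}{j!}u^{2j},\\
\Ra f&=\phi(a^2)+\frac{a^{-2N}}2\int_{-1}^1f(tu)\,dt=\phi(a^2)+a^{-2N}\sum_{j\geq1}\frac{a_{2j}}{2j+1}u^{2j}.
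\end{align*}
The duplication formula gives $\frac{a_{2j}}{2j+1}=\frac{(N+1)_{j-1}(N+1/2)_j}{j!\,(3/2)_j}$, which proves \eqref{eq:split}. All terms of that series are nonnegative. The first one contributes $\frac{1-N}6a^{-2N-2}(y_1-y_2)^2$, and $a\leq1$. For $A=B$ we have $k=\Ra f=f(1)$.
\end{proof}

Given $\nu$, let $\hat\nu$ be the law of a random unit vector in a $\nu$--random plane. Let $Y\sim\mathrm{Beta}(2,T-2)$, whose moments are $b_n=(2)_n/(T)_n$.

\begin{lem}\label{lem:pd}
There are smooth maps $\Phi_n$ from $\G$ to Euclidean spaces such that
\[
\Ra(y^n)(A,B)=b_n+\langle\Phi_n(A),\Phi_n(B)\rangle .
\]
Moreover, $\int\Phi_n\,d\nu=0$ for all $n$ if and only if $\hat\nu$ is uniform on the unit sphere.
\end{lem}

\begin{proof}
Let $S_n(A)=\E_{v\in A}(vv^H)^{\otimes n}$, a Hermitian operator of trace one on the symmetric tensors. Since $\E_{w\in B}|w^Hv|^{2n}=|P_Bv|^{2n}/(n+1)$, we have $\Ra(y^n)=(n+1)\operatorname{tr}(S_n(A)S_n(B))$. The mean of $(vv^H)^{\otimes n}$ over the whole sphere is $S_n^0=\binom{T+n-1}n^{-1}I$. Take $\Phi_n=\sqrt{n+1}\,(S_n-S_n^0)$ and note that $b_n=(n+1)\binom{T+n-1}n^{-1}$. The last claim holds because $\hat\nu$ is invariant under unit scalars, and hence is determined by the means of $(vv^H)^{\otimes n}$.
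\end{proof}

The symmetry group of a Hopf fibration $\F$ is transitive on the unit sphere, so $\hat\mu_\F$ is uniform. Thus, if $g$ is a power series with nonnegative coefficients,
\begin{equation}\label{eq:potential}
\int\Ra g(A,B)\,d\mu_\F(B)=\E g(Y)\qquad\text{for every }A\in\G .
\end{equation}

\begin{lem}\label{lem:rigid}
Let $\mathcal S\subset\G$ be a closed set of pairwise isoclinic planes whose union is $\C^T$. Then $T$ is even and $\mathcal S$ is a Hopf fibration.
\end{lem}

\begin{proof}
Two planes of $\mathcal S$ that share a nonzero vector coincide. If one contains a nonzero vector orthogonal to the other, they are orthogonal. We can therefore choose successively orthogonal planes $A_1,\ldots,A_m\in\mathcal S$ that span $\C^T$, and $T=2m$.

Pick unit vectors $v_l\in A_l$. For $l\geq2$, the plane $C_l\in\mathcal S$ through $v_1+v_l$ lies in $A_1\oplus A_l$ and has both angles with $A_1$ equal to $\pi/4$. So it is the graph of an isometry $A_1\to A_l$. Choose orthonormal bases of the $A_l$ in which all these isometries are the identity.

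Let $B\in\mathcal S$ contain a vector $(1,0,c_2,d_2,\ldots,c_m,d_m)$ with all $d_l\neq0$. The projection $B\to A_1$ is a nonzero multiple of an isometry. Hence $B$ is represented by a matrix with $2\times2$ blocks $I,B_2,\ldots,B_m$, whose first column is the given vector and whose two columns are orthogonal and of equal length. Since $B$ is isoclinic to $A_l$ and to $C_l$, both $B_l$ and $I+B_l$ are multiples of unitary matrices. It follows that $B_l=cI+S$, with $c$ real, $S$ skew--Hermitian and $S^HS$ scalar. As $d_l\neq0$, the matrix $S$ is not scalar, so its two eigenvalues are opposite and it is traceless.

This means that each $B_l$ is a quaternion, and that $B$ belongs to the standard fibration $\F$ of Appendix \ref{sec:param}. The planes $B$ obtained in this way are dense in $\F$, so $\F\subset\mathcal S$. Equality follows from the first sentence of the proof.
\end{proof}

We now prove the theorem. A beta integral gives $\sum a_nb_n=\E f(Y)=V_N$. By Lemmas \ref{lem:minorant} and \ref{lem:pd} and monotone convergence,
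\[
I_N(\nu)\geq V_N+\sum_{n\geq1}a_n\Big\|\int\Phi_n\,d\nu\Big\|^2+\frac{1-N}6\iint(y_1-y_2)^2\,d\nu\,d\nu .
\]
Since $k=\Ra f$ on $\F\times\F$, \eqref{eq:potential} gives $I_N(\mu_\F)=V_N$. Conversely, suppose that $I_N(\nu)=V_N$. Then $\hat\nu$ is uniform and the planes in the support of $\nu$ are pairwise isoclinic. Their union is closed and has full measure, so it is $\C^T$. By Lemma \ref{lem:rigid} the support is a Hopf fibration $\F$. Finally, $\nu$ is the image of $\hat\nu$ under the map that sends a vector to its plane in $\F$, so $\nu=\mu_\F$. \qed

\begin{rmk}\label{rmk:range}
If $N<-1/2$, then $\Pi^{|N|}\leq\Pi^{1/2}\leq1-\Ra(y)$, so $\iint\Pi^{|N|}d\nu\,d\nu\leq1-2/T$. For even $T$ this is attained by equal masses on $T/2$ orthogonal planes, and not by $\mu_\F$.

If $1<N<T-3$, the Cauchy identity expands $\Pi^{-N}$ in the Schur polynomials $s_\lambda(y_1,y_2)$. The coefficients are positive multiples of $(N)_{\lambda_1}(N-1)_{\lambda_2}>0$, in agreement with \cite{Zha}. Let $\pi_\lambda$ be the Schur functor. Then $\iint s_\lambda\,d\nu\,d\nu=\|\int\pi_\lambda(P_A)\,d\nu\|^2$, which is least exactly when the integral is scalar, as it is for $\sigma$. These integrals determine all moments of $P_A$. So $\sigma$ is the only minimizer in this range, and optimal codes are uniformly distributed.
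\end{rmk}

\section{The energy near a Hopf fibration}\label{sec:local}

In this section and the next we assume the hypotheses of Theorem \ref{th:exact} and use the notation of Appendix \ref{sec:param}. Thus $\F$ is the standard fibration and $\mu=\mu_\F$. With $s=4N$ and $D=2T-4$, the hypotheses become
\[
-2<s<\min(4,D-2).
\]
Distances are measured by $\varrho(A,B)=\|P_A-P_B\|_{op}$, the larger principal sine. A ball of radius $r$ in $\F$ has measure $O(r^D)$, so $\varrho^{-s-2}$ is $\mu$--integrable. Constants may depend on $T$ and $N$.

\begin{lem}\label{lem:deriv}
Suppose that $\varrho=\varrho(A,B)>0$ and that $A$ and $B$ are within $\varrho/8$ of $\F$. Then $k$ is smooth near $(A,B)$, and its derivatives of order $l\geq1$ there are $O(\varrho^{-s-l})$.
\end{lem}

\begin{proof}
The principal sines are singular values of $(I-P_B)P_A$. Comparing with a pair in $\F$, we see that they differ by at most $\varrho/2$, so $\Pi\geq\varrho^4/4$. On all of $\G\times\G$ the function $\Pi$ is smooth and $0\leq\Pi\leq\varrho^4$. It therefore vanishes to fourth order on the diagonal, and its derivatives of order $l$ are $O(\varrho^{4-l})$. Now apply the chain rule with $\phi'(t)=-t^{-N-1}$.
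\end{proof}

In the chart at a point of $\F$, define $k_t(Z,W)=\phi(t^{-4}\Pi(tZ,tW))$ for $0<t\leq1$. By \eqref{eq:phi},
\begin{equation}\label{eq:scale}
k(tZ,tW)=\phi(t^4)+t^{-s}k_t(Z,W).
\end{equation}
Let $\Pi_0(X)=\det(X^HX)$. For bounded $Z,W$, formula \eqref{eq:chart} shows that $t^{-4}\Pi(tZ,tW)$ is within constant factors of $\Pi_0(Z-W)$, and that it converges to $\Pi_0(Z-W)$ with all derivatives as $t\to0$. In particular, $k_t$ is bounded below on bounded sets, uniformly in $t$. From now on, $\xi$ is a uniform random point of the unit ball in the real part $x^\perp\cong\R^D$ of the chart.

\begin{lem}\label{lem:ui}
The functions $k(A,\cdot)$, $A\in\G$, are uniformly $\mu$--integrable. The random variables $k_t(Z+\delta\xi,W)$ are uniformly integrable when $Z,W$ are bounded, $0<t\leq1$, and $\delta$ lies in a compact subset of $(0,\infty)$.
\end{lem}

\begin{proof}
Fix $\gamma$ with $\max(N,0)<\gamma<1$. It suffices to bound $\int\Pi(A,\cdot)^{-\gamma}d\mu$ uniformly in $A$, and $\E\,\Pi_0(\xi+W)^{-\gamma}$ uniformly for bounded $W$. If $0<u_1\leq u_2$ are bounded, restricting the integral to $t\leq u_1/u_2$ gives
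\[
\int_0^1((1-t)u_1+tu_2)^{-1-\gamma}dt\geq\frac{u_1}{u_2}(2u_1)^{-1-\gamma}\geq c\,(u_1u_2)^{-\gamma}.
\]
If $u_1=0$ the integral is infinite. Hence $\Pi^{-\gamma}\leq C\,\Ra((1-y)^{-1-\gamma})$. By \eqref{eq:potential}, the $\mu$--integral of the right side is $C\E(1-Y)^{-1-\gamma}<\infty$.

In the same way $\Pi_0(\xi+W)^{-\gamma}\leq C\,\E_{v\in\C^2}|\xi v+Wv|^{-2-2\gamma}$. For each unit $v$, the vector $\xi v$ is uniform in a unit ball of real dimension $D>2+2\gamma$. So the expectation is bounded.
\end{proof}

The next lemma says that spreading a point along $\F$ lowers its interaction with all nearby points, provided they are close to $\F$ on the scale of the spreading.

\begin{lem}\label{lem:super}
There is $c>0$ with the following property. Let $W=w+\ii w'$ with $w,w'$ real. If $0<\rho\leq c$, $|W|\leq c$ and $|Z|,|w'|\leq c\rho$, then
\[
\E\,k(Z+\rho\xi,W)-k(Z,W)\leq-c\,\rho^2(\rho+|W|)^{-s-2}.
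\]
\end{lem}

\begin{proof}
Otherwise there are counterexamples along a sequence $c\to0$. Put $t=\rho+|W|\to0$. By \eqref{eq:scale}, they satisfy
\begin{equation}\label{eq:contra}
\Big(\frac t\rho\Big)^2\left[\E\,k_t\Big(\frac Zt+\frac\rho t\xi,\frac Wt\Big)-k_t\Big(\frac Zt,\frac Wt\Big)\right]>-c .
\end{equation}
We have $Z/t\to0$. Along a subsequence, $\rho/t\to\rho_*$ and $W/t\to w_*$, where $w_*$ is real and $\rho_*+|w_*|=1$.

On real vectors $\Pi_0(w)=|w|^4$. The function $\psi(w)=\phi(|w|^4)$ is superharmonic on $\R^D$, with
\[
\Delta\psi(w)=-4(D-2-s)|w|^{-s-2}<0\qquad(w\neq0).
\]
If $\rho_*=0$, then $k_t$ converges smoothly near $(0,w_*)$, and the left side of \eqref{eq:contra} tends to $\Delta\psi(w_*)/(2D+4)<0$. If $\rho_*>0$, then by Lemma \ref{lem:ui} it tends to $\rho_*^{-2}[\E\psi(w_*-\rho_*\xi)-\psi(w_*)]\in[-\infty,0)$. Both cases contradict \eqref{eq:contra}.
\end{proof}

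We turn to displacements normal to $\F$. For $[x]\neq[x']$ in $\F$, formula \eqref{eq:angles} shows that $k([x+\ii\eta],[x'+\ii\eta'])$ is an even function of $(\eta,\eta')\in x^\perp\times x'^\perp$. Write the quadratic term of its Taylor expansion at zero as
\[
Q_{x,x'}(\eta,\eta')=\alpha_{x,x'}(\eta)+2\langle\eta,\beta_{x,x'}\eta'\rangle+\alpha_{x',x}(\eta').
\]
By Lemma \ref{lem:deriv}, the quadratic form $\alpha_{x,x'}$ and the real--linear map $\beta_{x,x'}:x'^\perp\to x^\perp$ have norm $O(\varrho^{-s-2})$, where $\varrho=\varrho([x],[x'])$. For a quaternionic Hermitian $m\times m$ matrix $S$, define the normal field
\[
\eta_S(x)=Sx-x\,(x^HSx).
\]

\begin{prop}\label{prop:hessian}
There is $\kappa>0$ such that $\int\alpha_{x,x'}(\eta)\,d\mu(x')=\kappa|\eta|^2$ for all $x$ and all $\eta\in x^\perp$. If a continuous normal field $\eta$ satisfies
\[
\iint Q_{x,x'}(\eta(x),\eta(x'))\,d\mu\,d\mu=0,
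\]
then $\eta=\eta_S$ for some $S$.
\end{prop}

\begin{proof}
Put $y=|x^Hx'|^2=1-\varrho^2$ and
\[
\Lambda=\im\big(x'^Hx\,(x^H\eta'-\eta^Hx')\big),\qquad\text{so that}\quad|\Lambda|\leq\varrho\,(|\eta|+|\eta'|).
\]
By \eqref{eq:angles}, up to terms of order four, $(y_1+y_2)/2=y+\tau$ and $(y_1-y_2)^2=16|\Lambda|^2$. Here $\tau$ is a quadratic form in $(\eta,\eta')$ with bounded coefficients. For smooth $g$, the quadratic term of $\Ra g$ is therefore $g'(y)\tau+\frac23g''(y)|\Lambda|^2$. Call it $Q^{(n)}$ when $g=y^n$. From \eqref{eq:split},
\begin{equation}\label{eq:Q}
Q=\sum_{n\geq1}a_nQ^{(n)}+\frac83(1-N)\varrho^{-s-4}|\Lambda|^2 .
\end{equation}
For bounded $\eta,\eta'$ we have $\sum a_n|Q^{(n)}|\leq C(f'(y)+\varrho^2f''(y))=O(\varrho^{-s-2})$. So \eqref{eq:Q} can be integrated term by term.

Let $\Phi_n'$ and $\Phi_n''$ be the linear and quadratic terms of $\Phi_n([x+\ii\eta])$ in $\eta$. By Lemma \ref{lem:pd},
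\[
Q^{(n)}=\langle\Phi_n''(\eta),\Phi_n([x'])\rangle+\langle\Phi_n'(\eta),\Phi_n'(\eta')\rangle+\langle\Phi_n([x]),\Phi_n''(\eta')\rangle,
\]
and $\int\Phi_n\,d\mu=0$. Taking $\eta'=0$, we get
\[
\int\alpha_{x,x'}(\eta)\,d\mu(x')=\frac83(1-N)\int\varrho^{-s-4}\,|\im(x'^Hx\,\eta^Hx')|^2\,d\mu(x').
\]
This is positive for $\eta\neq0$. It depends only on $|\eta|$, because $Sp(m)$ is transitive on orthonormal pairs. The first claim follows.

For a normal field, $\iint Q^{(n)}d\mu\,d\mu=\|\int\Phi_n'(\eta(x))\,d\mu\|^2\geq0$. So $\iint Q\,d\mu\,d\mu=0$ forces $\Lambda\equiv0$. When $x^Hx'\neq0$ this says that
\begin{equation}\label{eq:star}
x^H\eta(x')-\eta(x)^Hx'\in\R\,x^Hx' .
\end{equation}
When $x^Hx'=0$, replace $x'$ by the normalization of $x'+txq$ with $q\in\HH\setminus\{0\}$, and let $t\to0$. The left side of \eqref{eq:star} then lies in $\R q$ for every such $q$, so it vanishes. Hence \eqref{eq:star} holds for all pairs.

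The fields $\eta_S$ also satisfy \eqref{eq:star}, so we may subtract them from $\eta$. By \eqref{eq:star}, the matrix $S$ with columns $\eta(e_1),\ldots,\eta(e_m)$ is Hermitian, and its diagonal is zero. After subtracting $\eta_S$ we have $\eta(e_l)=0$ for all $l$. Then \eqref{eq:star} shows that the coordinates of $\eta(x)$ are $\lambda_l(x)x_l$ with $\lambda_l(x)$ real. Let $e=(e_1+\cdots+e_m)/\sqrt m$. After subtracting the field of $\operatorname{diag}(\lambda_l(e))$, which vanishes at each $e_l$, we also have $\eta(e)=0$.

Whenever $\eta(z)=0$, \eqref{eq:star} gives $\sum_l\lambda_l(x)\bar z_lx_l\in\R\sum_l\bar z_lx_l$. If just two of the products $\bar z_lx_l$ are nonzero, and they are independent over $\R$, then the two corresponding $\lambda_l(x)$ are equal. Take first $z=e$. For generic $x$ with two nonzero coordinates we get $\eta(x)\in\R x\cap x^\perp=\{0\}$, and by continuity $\eta$ vanishes at all such $x$. Now take $z=(e_l+e_{l'})/\sqrt2$ for all $l\neq l'$. For generic $x$ all the $\lambda_l(x)$ agree, so $\eta(x)=0$. By continuity $\eta\equiv0$.
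\end{proof}

\section{Proof of Theorem \ref{th:exact} and Corollary \ref{cor:riesz}}

Suppose that the theorem fails. Then there is a sequence of optimal codes $A_1,\ldots,A_K$ with $K\to\infty$, none of them contained in a Hopf fibration. We omit the dependence on $K$ and pass to subsequences freely. Applying a unitary map to each code, we arrange that
\begin{equation}\label{eq:gauge}
\max_i\varrho(A_i,\F)\leq\max_i\varrho(UA_i,\F)\qquad\text{for every unitary }U .
\end{equation}
By optimality, for each $i$ and each random plane $B$,
\begin{equation}\label{eq:move}
\sum_{j\neq i}\big(\E\,k(B,A_j)-k(A_i,A_j)\big)\geq0 .
\end{equation}
We use \eqref{eq:move} three times, with three choices of $B$.

\subsection{All points approach the fibration}

Let $\nu$ be the weak limit of $\frac1K\sum_i\delta_{A_i}$. Independent points drawn from $\mu$ show that $\min\En_N\leq V_NK(K-1)$. Hence $\iint\min(k,R)\,d\nu\,d\nu\leq V_N$ for every $R$, and so $I_N(\nu)\leq V_N$. By Theorem \ref{th:measure}, $\nu=\mu_{\F'}$ for some Hopf fibration $\F'$.

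The potential $h(A)=\int k(A,B)\,d\nu(B)$ is continuous on $\G$ by Lemma \ref{lem:ui}. By Lemma \ref{lem:minorant} and \eqref{eq:potential}, it equals $V_N$ on $\F'$ and is larger elsewhere. Indeed, a plane outside $\F'$ meets some plane of $\F'$ in a line, and is not isoclinic to it.

If $A_{i(K)}\to A$ along a subsequence, then \eqref{eq:move} with $B\sim\nu$ gives
\[
h(A)\leq\liminf\frac1K\sum_{j\neq i}k(A_i,A_j)\leq\lim\frac1K\sum_{j\neq i}h(A_j)=V_N .
\]
So $A\in\F'$, which proves that $\max_i\varrho(A_i,\F')\to0$. By \eqref{eq:gauge}, also $\max_i\varrho(A_i,\F)\to0$. Therefore $\F'=\F$ and $\nu=\mu$.

We can now write $A_i=[x_i+\ii\eta_i]$ with $\eta_i\in x_i^\perp$. Put
\[
\eps=\max_i|\eta_i|,\qquad\varrho_{ij}=\varrho([x_i],[x_j]).
\]
Then $\eps>0$, $\eps\to0$ and $\eps\asymp\max_i\varrho(A_i,\F)$. The empirical measures of the $[x_i]$ also tend to $\mu$.

\subsection{Close pairs are negligible}

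We claim that
\begin{equation}\label{eq:close}
\lim_{r\to0}\ \limsup_{K\to\infty}\ \max_i\ \frac1K\sum_{j\neq i,\ \varrho_{ij}<r}(\eps+\varrho_{ij})^{-s-2}=0 .
\end{equation}
Take any sequence $i=i(K)$. The compact group $Sp(m)$ preserves $\mu$, so for this step we may assume that $x_i=e_1$. In the chart at $[e_1]$, the plane $A_i$ has coordinate $Z=\ii\eta_i$. If $r$ is small and $\varrho_{ij}<r$, then $A_j$ has coordinate $w_j+O(\eps)$, where $w_j$ is real and $|w_j|\asymp\varrho_{ij}$.

Put $\rho=L\eps$, with a constant $L$ so large that Lemma \ref{lem:super} applies to these pairs for large $K$. Use \eqref{eq:move} with $B=Z+\rho\xi$ and divide by $K\rho^2$. For the terms with $\varrho_{ij}\geq r$ we use Taylor's formula and weak convergence. This gives
\[
\frac{c'}K\sum_{j\neq i,\ \varrho_{ij}<r}(\eps+\varrho_{ij})^{-s-2}\leq\frac1{2D+4}\int_{\varrho([e_1],A)\geq r}\Delta k(0,A)\,d\mu(A)+o(1).
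\]
Here $c'>0$ does not depend on $r$, and $\Delta$ is the Laplacian in the real directions of the first variable.

The potential of $\mu$ is constant on $\F$. By Lemma \ref{lem:deriv} and $s+2<D$, it can be differentiated twice along $\F$ under the integral sign. So the integral of $\Delta k(0,\cdot)$ over all of $\F$ is zero. The integral above is therefore minus the integral over the ball of radius $r$, which is $O(r^{D-s-2})$. This proves \eqref{eq:close}.

Splitting the sums at $\varrho_{ij}=r$, we deduce that, uniformly in $i$,
\begin{equation}\label{eq:sums}
\frac1K\sum_{j\neq i}(\eps+\varrho_{ij})^{-s-2}=O(1),\qquad\frac\eps K\sum_{j\neq i}(\eps+\varrho_{ij})^{-s-3}=o(1).
\end{equation}

\subsection{The rescaled deviations converge uniformly}

Consider the measures $\frac1K\sum_j\eps^{-1}\eta_j\,\delta_{[x_j]}$, which take values in the normal bundle of $\F$. Since $|\eta_j|\leq\eps$, a subsequence converges weakly to $\eta_*\,d\mu$, where $\eta_*$ is a measurable normal field with $|\eta_*|\leq1$. Define
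\[
\zeta(x)=-\frac1\kappa\int\beta_{x,x'}\,\eta_*(x')\,d\mu(x').
\]
This is a continuous normal field, because $\beta$ is continuous off the diagonal and is $O(\varrho^{-s-2})$. We claim that
\begin{equation}\label{eq:unif}
\max_i|\eps^{-1}\eta_i-\zeta(x_i)|\to0 .
\end{equation}
By compactness it suffices to consider a subsequence of indices $i=i(K)$ with $x_i\to x$ and $\eps^{-1}\eta_i\to\omega$, and to show that $\omega=\zeta(x)$.

Fix $0<\delta<1$ and use \eqref{eq:move} with
\[
B=[x_i+\eps(\ii\zeta(x_i)+\delta\xi)].
\]
Let $d_j=\E\,k(B,A_j)-k(A_i,A_j)$. Choose a constant $L'$ that is large compared with $1+\max|\zeta|$. If $\varrho_{ij}\leq L'\eps$, all the planes involved have coordinates $O(\eps)$ in the chart at $[x_i]$. By \eqref{eq:scale}, Lemma \ref{lem:ui} and the lower bound on $k_\eps$,
\[
d_j\leq C_\delta\,\eps^{-s}\leq C_\delta'\,\eps^3(\eps+\varrho_{ij})^{-s-3}.
\]
If $\varrho_{ij}>L'\eps$, Lemma \ref{lem:deriv} applies. Since $\E\xi=0$, removing the term $\delta\xi$ changes $d_j$ by $O(\delta^2\eps^2\varrho_{ij}^{-s-2})$. Taylor's formula in the normal variables then gives
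\begin{align*}
\eps^{-2}d_j={}&\alpha_{x_i,x_j}(\zeta(x_i))-\alpha_{x_i,x_j}(\eps^{-1}\eta_i)+2\big\langle\zeta(x_i)-\eps^{-1}\eta_i,\ \beta_{x_i,x_j}\eps^{-1}\eta_j\big\rangle\\
&+O(\delta^2\varrho_{ij}^{-s-2})+O(\eps\varrho_{ij}^{-s-3}),
\end{align*}
with constants independent of $\delta$.

We now pass to the limit in $\frac1{K\eps^2}\sum_{j\neq i}d_j\geq0$. By \eqref{eq:sums}, the close terms and the error terms contribute at most $C\delta^2+o(1)$. In the main terms, insert a continuous cutoff that vanishes for $\varrho_{ij}\leq r/2$ and equals one for $\varrho_{ij}\geq r$. The part that is kept converges by weak convergence. The rest is negligible as $r\to0$, by \eqref{eq:close}. Using Proposition \ref{prop:hessian} and the definition of $\zeta$, we obtain
\[
0\leq\kappa|\zeta(x)|^2-\kappa|\omega|^2-2\kappa\langle\zeta(x)-\omega,\zeta(x)\rangle+C\delta^2=-\kappa|\omega-\zeta(x)|^2+C\delta^2 .
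\]
Letting $\delta\to0$ proves \eqref{eq:unif}.

\subsection{End of the proof}

By \eqref{eq:unif}, $\eta_*=\zeta$ almost everywhere. Hence $\int\beta_{x,x'}\zeta(x')\,d\mu(x')=-\kappa\zeta(x)$, and
\[
\iint Q_{x,x'}(\zeta(x),\zeta(x'))\,d\mu\,d\mu=2\kappa\int|\zeta|^2d\mu-2\kappa\int|\zeta|^2d\mu=0 .
\]
Proposition \ref{prop:hessian} gives $\zeta=\eta_S$. Regard $S$ as a complex Hermitian $T\times T$ matrix, so that $U=\exp(-\ii\eps S)$ is unitary. By \eqref{eq:unif}, uniformly in $i$,
\[
U(x_i+\ii\eta_i)=x_i+\ii(\eta_i-\eps Sx_i)+O(\eps^2)=(1-\ii\eps\,x_i^HSx_i)\,x_i+o(\eps).
\]
The factor in front of $x_i$ is a nonzero complex scalar. So $\max_i\varrho(UA_i,\F)=o(\eps)$, which contradicts \eqref{eq:gauge}. Theorem \ref{th:exact} follows.

On $\F$ we have $k=\phi(\varrho^4)$, an affine function of the Riesz kernel $\varrho^{-4N}$, or of $-\log\varrho$ if $N=0$. This gives the first claim of Corollary \ref{cor:riesz}. On a projective space or sphere of dimension $D$, the minimal Riesz energy falls short of $K^2$ times the energy of the uniform measure by a quantity of exact order $K^{1+s/D}$ when $0<s<D$. In the logarithmic case the order is $K\log K$. See \cite[Ths.~1.2 and 1.3]{ADG}, and \cite[Ch.~6]{BHS} for the sphere. Since $s/D=2N/(T-2)$, the second claim follows. \qed

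\section{Proof of Theorem \ref{th:sharp}}

Let $p_n$ and $\tilde p_n$ be the monic orthogonal polynomials on $[0,1]$ for the weights $y(1-y)^{T-3}$ and $(1-y)^{T-2}$. They are the zonal polynomials of $\HH\mathbb P^{m-1}$ and $\C\mathbb P^{T-1}$, respectively. In particular, $\tilde p_n(|w^Hv|^2)$ is a positive semidefinite kernel on the unit sphere of $\C^T$.

We first check that $p_n(y)=(n+1)\int_0^1\tilde p_n(ty)\,dt$. The right side is monic of degree $n$. For a polynomial $r$ of degree less than $n$, Fubini's theorem gives
\[
\int_0^1\Big(\int_0^1\tilde p_n(ty)\,dt\Big)r(y)\,y(1-y)^{T-3}dy=\int_0^1\tilde p_n(u)\Big(\int_u^1r(y)(1-y)^{T-3}dy\Big)du .
\]
This vanishes, because the last inner integral is $(1-u)^{T-2}$ times a polynomial of degree less than $n$. It follows that
\[
\Ra p_n(A,B)=(n+1)\E_{v\in A}\E_{w\in B}\,\tilde p_n(|w^Hv|^2)
\]
is a positive semidefinite kernel on all of $\G$.

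Now take a sharp set of $K$ points in $\F$ with $d$ values of $\cos^2\theta$. Let $g$ be the polynomial of degree at most $2d-1$ that matches $f$ and $f'$ at those values. All derivatives of $f$ are nonnegative on $[0,1)$. For such $f$, Cohn and Kumar \cite[\S\S5, 6 and 8]{CK} prove that $g\leq f$ and that $g=\sum g_np_n$ with all $g_n\geq0$. By the design property, the energy of the sharp set is $g_0K^2-g(1)K$. For an arbitrary code in $\G$, Lemma \ref{lem:minorant} gives
\[
\En_N(A_1,\ldots,A_K)\geq\sum_{i\neq j}\Ra g(A_i,A_j)=\sum_ng_n\sum_{i,j}\Ra p_n(A_i,A_j)-g(1)K\geq g_0K^2-g(1)K .
\]
So the sharp set is optimal. \qed

\appendix

\section{Quaternionic parameterization of the Grassmannian}\label{sec:param}

Identify $\HH$ with the real algebra of complex matrices $\left(\begin{smallmatrix}c&-\bar d\\ d&\bar c\end{smallmatrix}\right)$. Conjugation is then $\bar q=q^H$, and we write $\im q=(q-\bar q)/2$. For $T=2m$, a vector $x\in\HH^m$ is a complex $T\times2$ matrix with $x^Hx=|x|^2I_2$, and
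\[
\C^{T\times2}=\HH^m\oplus\ii\HH^m .
\]
Here $\ii$ is the complex scalar, which commutes with all quaternions. We call the vectors of the first summand \emph{real}, and we put $|w+\ii w'|^2=|w|^2+|w'|^2$. For a unit $v\in\C^2$, the map $x\mapsto xv$ is a real--linear isometry from $\HH^m$ onto $\C^T$.

The column spans $[x]$ of the unit vectors $x\in\HH^m$ form the \emph{standard} Hopf fibration $\F$. Every other one is a unitary image of it. The group $Sp(m)$ of unitary matrices with quaternionic blocks preserves $\F$, and it is transitive on unit vectors and on orthonormal pairs in $\HH^m$.

For a unit $x$, let $x^\perp=\{\eta\in\HH^m:x^H\eta=0\}$, a real space of dimension $2T-4$. The \emph{chart at $[x]$} is the map $Z\mapsto[x+Z]$ on $x^\perp\oplus\ii x^\perp$. In this chart $\F$ is the real subspace $x^\perp$, and $\ii x^\perp$ is a complement. By the tubular neighborhood theorem, each plane near $\F$ can be written as $[x+\ii\eta]$ with a small $\eta\in x^\perp$. The pair is unique up to $(x,\eta)\mapsto(xq,\eta q)$ with $|q|=1$, and $|\eta|$ is comparable to the distance from the plane to $\F$. A \emph{normal field} is a map $x\mapsto\eta(x)\in x^\perp$ with $\eta(xq)=\eta(x)q$.

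\begin{prop}
The squared cosines of the principal angles between $[x+\ii\eta]$ and $[x'+\ii\eta']$ are
\begin{equation}\label{eq:angles}
y_{1,2}=\frac{|p|^2+|q|^2\pm2|\im(\bar pq)|}{(1+|\eta|^2)(1+|\eta'|^2)},\qquad p=x^Hx'+\eta^H\eta',\quad q=x^H\eta'-\eta^Hx' .
\end{equation}
In the chart at any point of $\F$,
\begin{equation}\label{eq:chart}
\Pi(Z,W)=\frac{\det\big((Z-W)^H(I+WW^H)^{-1}(Z-W)\big)}{\det(I_2+Z^HZ)} .
\end{equation}
\end{prop}

\begin{proof}
We have $(x+\ii\eta)^H(x+\ii\eta)=(1+|\eta|^2)I_2$ and $(x+\ii\eta)^H(x'+\ii\eta')=p+\ii q$. Also,
\[
(p+\ii q)^H(p+\ii q)=|p|^2+|q|^2+2\ii\im(\bar pq).
\]
An imaginary quaternion $u$ has eigenvalues $\pm\ii|u|$, and \eqref{eq:angles} follows.

For \eqref{eq:chart} we may take $x=e_1$, so that $Z,W\in\C^{(T-2)\times2}$. The matrices
\[
\mathbf A=\begin{pmatrix}I_2\\ Z\end{pmatrix}(I_2+Z^HZ)^{-1/2},\qquad\mathbf C=\begin{pmatrix}-W^H\\ I\end{pmatrix}(I+WW^H)^{-1/2}
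\]
have orthonormal columns. They span the first plane and the orthogonal complement of the second. So $\Pi=\det(\mathbf A^H\mathbf C\mathbf C^H\mathbf A)$, which is \eqref{eq:chart}.
\end{proof}

\end{document}
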